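\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\qe}{\mathfrak{e}}
\newcommand{\qn}{\mathfrak{n}}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\cl}{cl}

\title{\bf Event-Triggered Synergistic Controllers with Uniform Dwell-Time Transmission: Arbitrary Accuracy and the Limits of Exact Stabilization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Casau and Silvestre gave an event-triggered implementation of synergistic controllers that, under two auxiliary conditions, stabilizes a Lyapunov sublevel set with a solution-dependent dwell-time. We remove both conditions for plants whose state space is invariant under constant inputs. An explicit trigger globally asymptotically stabilizes a compact subset of any prescribed positive sublevel set, with a dwell-time that is uniform on compact sets of initial states. For a target made of equilibria, we give a local condition that is necessary and sufficient for stabilizing the target itself with such a dwell-time. For finitely many smooth equilibria, we derive a spectral test that covers non-Hurwitz linearizations. Its threshold is sharp for one pair of imaginary eigenvalues and short holds, and it can succeed when every sampling period is destabilizing. For rigid body attitude control, we obtain exact global stabilization for all positive gains, and we compute the optimal local dwell-time when the loop is sufficiently damped or the body is spherical.
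\end{abstract}

\section{Introduction}
\subsection{Background and Motivations}
A synergistic controller achieves global stabilization by switching, with hysteresis, among continuous feedback laws. If its output is sent over a channel, the transmissions must be separated in time, although a switch may occur at any moment. The closest work on this problem is that of Zhu, Casau and Silvestre~\cite{ZCS}. Their Theorem~1 asserts dwell-time transmission together with global asymptotic stability of a sublevel set $\{V\le c'\}$ of the synergistic Lyapunov function. It has three limitations. It needs an auxiliary output satisfying two conditions, $\Pi$1) and $\Pi$2). The level $c'$ is dictated by that output and need not be small: in the attitude example of~\cite{ZCS}, the stabilized set contains every orientation at rest. Finally, the dwell-time depends on the solution.

Other results cover parts of this gap. Fast sample-and-hold implementations of hybrid feedback are semiglobally practically stabilizing~\cite{ST}. For feedback without switching, exact stabilization with a dwell-time is known under input-to-state stability or gain assumptions~\cite{Tab,PTNA,APDN}, under exponential stability~\cite{Pro}, and under an angle condition on a strict Lyapunov function~\cite{PM}. For uncontrollable modes on the imaginary axis,~\cite{SMMT} obtains local ultimate boundedness, and local asymptotic stability for particular controller structures. State-dependent sampling is also known to lengthen the sampling intervals of stable linear loops~\cite{FHPR}. These works give sufficient conditions. We ask what can be guaranteed for every synergistic controller, and when the target itself can be stabilized.

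\subsection{Challenges and Approaches}
The first challenge is that a switch may closely follow a transmission. The actuator then has to keep the input of the old mode for a while. We use a trigger that does not react to switches, and we pay for the outdated input with half of the hysteresis gap.

The second challenge is that $V$ need not decrease strictly, so there is no pointwise margin to absorb the sampling error. We use a dynamic threshold, in the spirit of~\cite{Gir,PTNA}, that is replenished below the desired level. A compactness argument keeps it away from zero.

The third challenge is that sampling can destroy a convergence that is not exponential, however short the holds are. We show that this is a purely local matter. We then treat the length of a hold as a control input, which can damp an oscillation if it is applied at the right phase.

\subsection{Contributions}
Under conditions P) and S1)--S3) below, we prove the following.
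\begin{enumerate}[label=\arabic*)]
\item An explicit trigger achieves any positive accuracy globally, with a dwell-time that is uniform on compact sets and without $\Pi$1)--$\Pi$2) (Theorem~\ref{thm:1}).
\item For a target made of equilibria, a local condition decides whether exact global stabilization with such a dwell-time is possible. It also determines the optimal dwell-time near the target (Theorem~\ref{thm:2}).
\item For finitely many smooth equilibria, the condition holds if each linearization is Hurwitz or has a simple zero as its only critical eigenvalue. For one simple imaginary pair and short holds, it is decided by the sign of an explicit number, whenever that number is nonzero (Theorem~\ref{thm:3}).
\item The attitude controller of~\cite{ZCS} admits an exact implementation. Its optimal local dwell-time is $2\lambda_{\min}(J)/k_2$ whenever $k_1\lambda_{\min}(J)\le2k_2^2$ (Corollary~\ref{cor}).
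\end{enumerate}

\subsection*{Notations}
We write $|\cdot|$ for the Euclidean norm, $|\cdot|_{\mc A}$ for the distance to $\mc A$, $\mc T_{\mc X}(x)$ for the tangent cone, and $s_+:=\max\{s,0\}$. For a complex vector, $\bar v$ is the conjugate and $v^*$ the conjugate transpose. The letters $C,c_1,c_2,\dots$ denote positive constants.

\section{Preliminaries}
\subsection{Hybrid Systems}
We use the framework of~\cite{GST}. Global asymptotic stability (GAS) includes completeness of maximal solutions. The following facts hold for a system $(\mc C,\mc F,\mc D,\mc G)$ that satisfies the hybrid basic conditions~\cite[Assumption~6.5]{GST}.
\begin{enumerate}[label=H\arabic*)]
\item If a nontrivial flow starts at each point of $\mc C\setminus\mc D$ and $\mc G(\mc D)\subset\mc C\cup\mc D$, then bounded maximal solutions are complete~\cite[Propositions~2.10 and~6.10]{GST}.
\item A compact GAS set attracts solutions uniformly from compact sets~\cite[Theorem~7.12]{GST}.
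\item Let the solutions from a compact set $\mc B$ be uniformly bounded, and let its $\omega$-limit set $\Omega(\mc B)$ be nonempty and contained in the interior of $\mc B$. Then $\Omega(\mc B)$ is compact and stable, and it attracts all complete solutions from $\mc B$~\cite[Corollary~7.7]{GST}.
\item A compact GAS set $\mc A$ admits a smooth function $U$, bounded above and below by class-$\mc K_\infty$ functions of $|\cdot|_{\mc A}$, with $\langle\nabla U,\mc F\rangle\le-U$ on $\mc C$ and $U(\mc G)\le U/e$ on $\mc D$; see~\cite{CTG} and~\cite[Corollary~7.32]{GST}.
\end{enumerate}

\subsection{Plant}
The plant is $\dot x=f(x,u)$, where $x\in\mc X\subset\R^n$, $u\in\mc U\subset\R^m$, both sets are closed, and $f$ is locally Lipschitz. We assume:
\begin{enumerate}[label=P)]
\item $f(x,u)\in\mc T_{\mc X}(x)$ for all $(x,u)\in\mc X\times\mc U$.
\end{enumerate}
Thus a constant input generates a unique local solution in $\mc X$, which depends continuously on the data. Condition P) replaces the viability hypothesis of~\cite[Theorem~1]{ZCS}, which concerns only the flow set of one trigger. It is automatic for a control system on a manifold without boundary.

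\subsection{Synergistic Controllers}
Let $\mc Q\subset\R$ be finite and $z:=(x,q)\in\mc Z:=\mc X\times\mc Q$. Given $V:\mc Z\to\R_{\ge0}$, $\kappa:\mc Z\to\mc U$ and $\delta>0$, put $\mu(z):=V(z)-\min_pV(x,p)$. The nominal loop $\mc H_0$ is
\[
\dot x=f(x,\kappa(z))\ \text{ on }\mc C_s:=\{\mu\le\delta\},\qquad
q^+\in\arg\min_pV(x,p)\ \text{ on }\{\mu\ge\delta\}.
\]
Here and below, variables that are not mentioned stay constant. We assume:
\begin{enumerate}[label=S\arabic*)]
\item $\kappa$ and $V$ are continuous, $V$ has compact sublevel sets and is $C^1$ in $x$ near $\mc C_s$, and $\mc A_0:=V^{-1}(0)\ne\emptyset$;
\item $\langle\nabla_xV(z),f(x,\kappa(z))\rangle\le0$ on $\mc C_s$;
\item $\mc A_0$ is GAS for $\mc H_0$.
\end{enumerate}
These follow from the six conditions on the synergistic controller in~\cite{ZCS}, see~\cite[Proposition~4]{ZCS}. We read the decrease condition there at every point of $\mc C_s$, as the proof of~\cite[Theorem~1]{ZCS} does. Conditions P) and S1)--S3) are in force throughout.

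\subsection{Event-Triggered Controllers}
We keep the controller class of~\cite{ZCS}. A \emph{controller} consists of a nonempty closed subset $\mc L$ of a Euclidean space and functions $\gamma,f_\ell,g_\ell$ of $\xi:=(z,\hat u,\ell)\in\Xi:=\mc Z\times\mc U\times\mc L$. They are continuous on $\Xi$, $\{\gamma\le0\}$ and $\{\gamma\ge0\}$, respectively. The closed loop $\mc H$ is
\begin{align*}
&\dot x=f(x,\hat u),\quad\dot\ell=f_\ell(\xi)&&\text{on }\mc C:=\{\gamma\le0,\ \mu\le\delta\},\\
&\hat u^+=\kappa(z),\quad\ell^+=g_\ell(\xi)&&\text{on }\mc D_1:=\{\gamma\ge0\}\quad\text{(a \emph{transmission})},\\
&q^+\in\arg\min_pV(x,p)&&\text{on }\mc D_2:=\{\mu\ge\delta\}\quad\text{(a \emph{switch})}.
\end{align*}
With $\mc D:=\mc D_1\cup\mc D_2$, it satisfies the hybrid basic conditions and $\mc C\cup\mc D=\Xi$. The value of $z$ at a transmission is a \emph{sample}. The part of a solution from one transmission to the next is a \emph{hold}.

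\begin{definition}
A controller
\begin{itemize}[nosep]
\item \emph{stabilizes the level} $c\ge0$ if some nonempty compact set $\mc A\subset\{\xi:V(z)\le c\}$ is GAS for $\mc H$, and \emph{stabilizes $\mc A_0$} if this holds with $c=0$;
\item has \emph{uniform dwell-time transmission} if, for each compact $\mc B\subset\Xi$, there is $\tau_{\mc B}>0$ such that any two transmissions of a solution from $\mc B$ are at least $\tau_{\mc B}$ apart;
\item has \emph{local dwell-time} $\tau>0$ if any two transmissions of a solution from some fixed neighborhood of $\mc A$ are at least $\tau$ apart;
\item has \emph{timeout} $T\in(0,\infty]$ if no solution flows for longer than $T$ without transmitting.
\end{itemize}
\end{definition}

Uniform dwell-time transmission implies dwell-time transmission in the sense of~\cite{ZCS}. For a stabilizing controller it also implies some local dwell-time. A local dwell-time eventually bounds the inter-transmission times of every solution. The timeout $T=\infty$ is no restriction.

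\begin{lemma}\label{lem:omega}
Let a controller have uniform dwell-time transmission, and let a nontrivial flow start at each point of $\mc C\setminus\mc D$. Suppose there is a compact set $\mc B_0\subset\Xi$ such that the solutions from each compact set are uniformly bounded and satisfy $|\xi(t,j)|_{\mc B_0}\to0$ uniformly as $t\to\infty$. Then $\mc B_0$ contains a nonempty compact GAS set.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:omega}.
\end{proof}

\section{Guaranteeing Uniform Dwell-Time Transmission}
Let $g:\mc Z\to\R^n$ be a continuous extension of $\nabla_xV|_{\mc C_s}$, for instance $\nabla_xV$ itself if $V$ is $C^1$. Put $d(z):=(-\langle g(z),f(x,\kappa(z))\rangle)_+$. The controller stores the last sample $y=(\hat x,\hat q)$, a timer $s$ and a threshold $a>0$:
\[
\ell:=(y,s,\ln a)\in\mc L:=\mc Z\times[0,T]\times\R .
\]
Let $\chi:=1$ if $q=\hat q$ and $\chi:=0$ otherwise. This function is continuous because $\mc Q$ is finite. Define
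\begin{equation}\label{eq:trigger}
\begin{aligned}
\dot s&=1,\qquad \dot a=-2a+\chi\,\big[\sigma d(z)+(c-V(z)-a)_+\big],\qquad (y^+,s^+)=(z,0),\\
\Delta&:=(1+|g(x,\hat q)|)\,\big|f(x,\hat u)-f(x,\kappa(x,\hat q))\big|,\\
\gamma&:=\max\Big\{\Delta-a,\ \ \max_{p\in\mc Q}|V(x,p)-V(\hat x,p)|-\tfrac\delta4,\ \ s-T\Big\}.
\end{aligned}
\end{equation}
Since $\gamma$ does not depend on $q$, a switch never enables a transmission.

\begin{theorem}\label{thm:1}
Assume P) and S1)--S3). For all $c\in(0,\delta)$, $T\in(0,\infty)$ and $\sigma\in[0,1]$, the controller~\eqref{eq:trigger} stabilizes the level $c$, has uniform dwell-time transmission, and has timeout $T$.
\end{theorem}

\begin{proof}
The timeout is clear. By P), a nontrivial flow starts at each point of $\mc C\setminus\mc D$.

\emph{Step 1: a Lyapunov function.} Let $\operatorname{sat}$ be the projection of $\R$ onto $[0,\delta/2]$, and put
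\[
W:=V(z)+a+(1-\chi)\operatorname{sat}\big(V(\hat x,q)-V(x,q)+\delta/4\big).
\]
During flows with $\chi=1$, we have $W=V+a$ and $\dot V\le-d+\Delta\le-d+a$. During flows with $\chi=0$, the second term of $\gamma$ keeps the saturation inactive. Then $W=V(\hat x,q)+\delta/4+a$ and $\dot W=-2a$. In both cases,
\begin{equation}\label{eq:W}
\dot W\le-a+(c-W)_+ .
\end{equation}
At a transmission, $W^+=V+a\le W$. At a switch, $W^+\le V-\delta+a+\delta/2\le W-\delta/2$. Hence $\max\{W,c\}$ never increases.

Fix $R\ge c$ and consider solutions that start with $W\le R$. They satisfy $V+a\le R$. A switch requires $W\ge\mu\ge\delta>c$, and $W$ does not increase while it exceeds $c$. So there are at most $N:=\lceil2R/\delta\rceil$ switches.

\emph{Step 2: the threshold stays positive.} We claim that there are $T_R,a_R>0$ such that all these solutions satisfy $a\ge a_R$ for $t\ge T_R$. By S3) and H2), there is $\theta>0$ such that no solution of $\mc H_0$ flows for time $\theta$ in $\{c\le V\le R\}$. Put $T_R:=(N+1)(\theta+T+2)$.

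If the claim fails, there are solutions $\xi_i$ and times $t_i\ge T_R$ with $a_i(t_i)\to0$. The window $[t_i-T_R,t_i]$ contains an open interval of length $\theta+T+2$ without switches. By the timeout, this contains a closed interval $I_i$ of length $\theta$ on which $\chi=1$. The equation for $a$ gives
\[
\sup_{I_i}a_i\le e^{2T_R}a_i(t_i)\to0,\qquad
\int_{I_i}(c-V(z_i)-a_i)_+\,dt\le e^{2T_R}a_i(t_i)\to0 .
\]
On $I_i$, the arc $z_i$ lies in the compact set $\mc C_s\cap\{V\le R\}$, and $|\dot x_i-f(x_i,\kappa(z_i))|\le a_i$ almost everywhere. Translate $I_i$ to $[0,\theta]$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a flow of $\mc H_0$ in $\{V\le R\}$. The integral bound gives $V\ge c$ along this flow, which contradicts the choice of $\theta$.

Since $\dot a\ge-2a$, we conclude that $a\ge\min\{a(0)e^{-2T_R},a_R\}$ at all times. Thus the solutions from a compact set $\mc B\subset\Xi$ are uniformly bounded and satisfy $a\ge\underline a$ for some $\underline a>0$.

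\emph{Step 3: dwell-time.} During a hold, $\hat u=\kappa(y)$. Then $\Delta$ and $\max_p|V(x,p)-V(\hat x,p)|$ are continuous functions of $(x,y)$ that vanish at $x=\hat x$. By uniform continuity on compact sets, there is $r>0$, depending only on $\mc B$, such that $\gamma<0$ while $|x-\hat x|<r$ and $s<T$. As $|\dot x|$ is uniformly bounded, this gives $\tau_{\mc B}>0$.

\emph{Step 4: stability.} By~\eqref{eq:W} and Step~2, $W\le c$ for $t\ge T_R+R/a_R$. From that time on, apply Step~2 with $R=c$, and use the timeout. For $t>T_R+R/a_R+T_c+T$, the solution lies in the compact set
\begin{equation}\label{eq:B0}
\mc B_0:=\{\xi:\ W\le c,\ a\ge a_c,\ V(y)\le c,\ \hat u=\kappa(y)\}.
\end{equation}
Lemma~\ref{lem:omega} completes the proof.
\end{proof}

\begin{example}[No global dwell-time]
In general, $\tau_{\mc B}$ must depend on $\mc B$. Take one mode, $\dot x=u$, $\kappa=-x-x^3$ and $V=x^2$, and suppose that all holds last at least $\tau$. Start with $\hat u=0$ and $x^2>\max\{c,2/\tau\}$. The state rests until the first transmission. Each finite hold multiplies $|x|$ by $|1-h(1+x^2)|\ge1$, where $h$ is its length, and an infinite hold makes $x$ unbounded. So the level $c$ is not stabilized.
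\end{example}

\section{Guaranteeing Exact Global Stability}
In this section $\mc A_0$ \emph{consists of equilibria}, that is, $f(x,\kappa(z))=0$ on $\mc A_0$.

\subsection{A Necessary and Sufficient Local Condition}
Let $\Phi_h(z)$ be the state reached from $z$ by applying the constant input $\kappa(z)$ for time $h$, with $q$ fixed. A \emph{$(\tau,T)$-schedule} from $z$ is a finite sequence of such holds with finite lengths in $[\tau,T]$, each starting where the previous one ends. Consider the following condition.
\begin{itemize}[leftmargin=4.5em]
\item[$\mathrm L(\tau,T)$:] For each $\eps>0$ there is $r>0$ such that every $z$ with $0<V(z)\le r$ has a $(\tau,T)$-schedule along which $V<\eps$ and at whose end $V<V(z)/2$.
\end{itemize}
Let $\tau^*(T)$ be the supremum of the real $\tau\in(0,T]$ for which $\mathrm L(\tau,T)$ holds, with $\sup\emptyset:=0$. This number involves neither a trigger nor the switching logic. It depends only on the data near $\mc A_0$.

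\begin{theorem}\label{thm:2}
Assume P) and S1)--S3). Let $\mc A_0$ consist of equilibria, and let $T\in(0,\infty]$.
\begin{enumerate}[label=(\alph*),nosep]
\item If $0<\tau\le T$ and $\mathrm L(\tau,T)$ holds, then some controller with timeout $T$ stabilizes $\mc A_0$, has uniform dwell-time transmission, and has local dwell-time $\tau$.
\item If some controller with timeout $T$ stabilizes $\mc A_0$ with local dwell-time $\tau$, then $\mathrm L(\tau',T)$ holds for every $\tau'\in(0,\tau)$.
\end{enumerate}
Hence $\mc A_0$ can be stabilized with uniform dwell-time transmission and timeout $T$ if and only if $\tau^*(T)>0$. In that case $\tau^*(T)$ is the supremum of the attainable local dwell-times.
\end{theorem}

For (a), we turn schedules into feedback by ordering a family of patches. This device comes from~\cite{AB}; see~\cite{CLSS,KT,KK} for related passages from controllability to feedback. What has to be added here is the treatment of switches and of arbitrary initial memory, within a class of controllers with continuous data. Away from the target we use the following version of the sample-and-hold argument of~\cite{ST}, in which $U$ is given by H4) for $\mc H_0$.

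\begin{lemma}\label{lem:outer}
For each $r_0>0$ there is a continuous function $h_0:\{V\ge r_0\}\to(0,\min\{1,T\}]$ with the following property. If the input $\kappa(y)$ is held from the state $y$, and $q$ follows the synergistic logic, then $U(z)\le e^{-t/2}U(y)$ for $t\le h_0(y)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:outer}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}(a)]
\emph{Step 1: patches.} Let $r_0$ correspond to $\eps=\delta$ in $\mathrm L(\tau,T)$. Consider the compact shells $\Sigma_k:=\{2^{-k-1}r_0\le V\le2^{-k}r_0\}$, $k\ge0$. There are numbers $e_k\in(0,\delta]$ with $e_k\to0$ such that each point of $\Sigma_k$ has a schedule that stays in $\{V<e_k\}$ and ends in $\{V<2^{-k-1}r_0\}$.

Working backwards along such a schedule, choose a relatively open neighborhood of the starting point of each hold. By continuity, we can arrange that a hold of the same length, started in the closure of this neighborhood, stays in $\{V<e_k\}$ and ends in the next neighborhood. For the last hold, it ends in $\{V<2^{-k-1}r_0\}$. Keep finitely many of these chains, whose first members cover $\Sigma_k$.

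List all their members shell by shell, then chain by chain, and in their order within each chain. This gives sets $\mc O_i$, $i\ge1$, with lengths $h_i\in[\tau,T]$ and bounds $\eps_i\le\delta$ on $V$. If the list is infinite, then $\eps_i\to0$. Put $\mc O_0:=\mc Z$ and, for $i\ge0$,
\[
\mc N_i:=\mc A_0\cup\bigcup_{l>i}\mc O_l,\qquad \mc P_i:=\cl(\mc O_i)\setminus\mc N_i .
\]
We have $\{V\le r_0\}\subset\mc N_0$. If $\mc O_i$ comes from $\Sigma_k$, then $\{V\le2^{-k-1}r_0\}\subset\mc N_i$. Hence each $\mc N_i$ is open in $\mc Z$ and each $\mc P_i$ is closed. A point $y\notin\mc A_0$ lies in finitely many $\mc O_i$, and it lies in $\mc P_i$ for the largest such $i$. On $\mc P_0$ we use the length $h_0(y)$ of Lemma~\ref{lem:outer}. By construction,
\begin{equation}\label{eq:order}
i\ge1,\ y\in\mc P_i\ \Longrightarrow\ \Phi_{h_i}(y)\in\mc N_i,\qquad\text{and}\qquad \mc N_i\cap\mc P_l=\emptyset\ \text{ for }l\le i .
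\end{equation}
No switch can occur during the holds in~\eqref{eq:order}, because $\mu\le V<\delta$.

\emph{Step 2: the controller.} With $e^{-\infty}:=0$, and $h_i(y):=h_i$ for $i\ge1$, define
\[
\Gamma:=\big(\mc A_0\times[e^{-T},e^{-\tau}]\big)\cup\bigcup_{i\ge0}\big\{(y,e^{-h_i(y)}):y\in\mc P_i\big\}.
\]
Each piece is closed, and limits of sequences with $i\to\infty$ lie in the first piece. So $\Gamma$ is closed, and so is
\[
\mc L:=\{(y,\rho):\ \rho'\le\rho\le1\text{ for some }(y,\rho')\in\Gamma\}\supset\mc Z\times\{1\}.
\]
Consider the holds from $y$, with input $\kappa(y)$, whose lengths $h$ satisfy $(y,e^{-h})\in\Gamma$. The supremum of $V$ along them is bounded when $V(y)$ is bounded, by Step~1 and Lemma~\ref{lem:outer}. It tends to zero with $V(y)$, because each $\mc N_i$ is a neighborhood of $\mc A_0$ and holds from $\mc A_0$ are stationary. So it is at most $\alpha(V(y))$ for some $\alpha\in\mc K_\infty$. Let $\ell:=(y,\rho)$ and
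\begin{gather*}
\dot\rho=-\rho,\qquad\ell^+=(z,1),\qquad\gamma:=\max\{\Theta-\rho,\,-|\ell|_\Gamma\},\\
\Theta:=\big(V(z)-\alpha(V(y))\big)_++|\hat u-\kappa(y)| .
\end{gather*}
These data are continuous. The timeout is $T$, since $\rho\ge e^{-T}$ on $\mc L$. On $\mc C\setminus\mc D$ we have $\Theta<\rho$, $\mu<\delta$ and $\ell\notin\Gamma$. Hence $\rho$ can decrease within $\mc L$, and a nontrivial flow exists.

\emph{Step 3: boundedness and dwell-time.} Consider maximal solutions from a compact set $\mc B$, and let $t_1\le\infty$ be the time of the first transmission. Until then $y$ and $\hat u$ are constant, and $V(z)\le\max\{V(z(0,0)),\alpha(V(y))+1\}$. So the first sample lies in a compact set that depends only on $\mc B$.

After a transmission, $\Theta=0<\rho$ by the choice of $\alpha$. A hold can therefore end only when $\ell\in\Gamma$. A hold from $y\notin\mc A_0$ has length $h_i(y)$ for some $i$ with $y\in\mc P_i$; call one such $i$ its \emph{index}. A hold from $y\in\mc A_0$ is stationary and lasts at least $\tau$; give it index $\infty$. By~\eqref{eq:order}, the holds of index $0$ come first. After them the indices increase strictly as long as they are finite.

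During the holds of index $0$, the function $U$ decays as $e^{-t/2}$, and $U$ has a positive lower bound on $\mc P_0$. So their total length is bounded in terms of $\mc B$. Their samples lie in a compact set, on which $h_0$ has a positive minimum. All other holds last at least $\tau$ and keep $V<\delta$. This proves uniform boundedness and uniform dwell-time transmission.

\emph{Step 4: uniform convergence.} Fix $\eps\in(0,1)$. Call $\xi$ \emph{close} if $V(z)$, $V(y)$ and $|\hat u-\kappa(y)|$ are at most $\eps$. Choose $I$ with $\eps_i\le\eps$ for all $i>I$. Then choose $0<\eps''\le\eps'\le\eps$ with $\{V\le\eps'\}\subset\mc N_I$ and $\alpha(\eps'')\le\eps'/2$. By Step~3, the holds of index at most $I$ have total length at most some $T_1=T_1(\mc B,I)$. The state is close for $t>t_1+T_1$.

It remains to handle a large $t_1$. If the initial memory satisfies $V(y)>\eps''$, then $y$ can lie only in $\mc P_0$ and in the finitely many $\mc P_i$ with $\eps_i>\eps''$. Since $\rho\le e^{-t}$ and $\ell\in\mc L$, this gives $t_1\le T_2$ for some $T_2=T_2(\eps'')$. Enlarge $T_2$ so that $e^{-T_2}\le\eps'/2$.

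If $t_1>T_2$, then $V(y)\le\eps''$. Moreover, $\Theta\le\eps'/2$ for $t>T_2$ up to the first transmission, because flows require $\Theta\le\rho$ and switches do not increase $\Theta$. During that time the state is close and $V(z)\le\eps'$. The first sample, if there is one, lies in $\mc N_I$, so only indices above $I$ follow.

In all cases the state is close for $t>T_1+T_2$. Lemma~\ref{lem:omega}, applied to $\{\xi:z,y\in\mc A_0,\ \hat u=\kappa(y)\}$, gives a compact GAS set $\mc A\subset\{V=0\}$. Solutions that start near $\mc A$ keep $V\le r_0$, so they have no holds of index $0$. The local dwell-time is therefore $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}(b)]
Fix $\eps\in(0,\delta)$ and $z^*\in\mc A_0$. Solutions from a small neighborhood of $\mc A$ are uniformly bounded and keep $V<\eps$. They never switch, and their transmissions are at least $\tau$ apart.

A solution that starts with $(z,\hat u)=(z^*,\kappa(z^*))$ keeps these components and converges to $\mc A$. So $\mc A$ contains a point with these components. If no solution from that point transmits, call it $\xi^*$. Otherwise, let $\xi^*$ be the state just after such a transmission. In both cases $\xi^*=(z^*,\kappa(z^*),\ell^*)\in\mc A$, since a stable compact set is forward invariant. No solution from $\xi^*$ transmits before time $\tau$.

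We claim that no solution from a point near $\xi^*$ transmits before time $\tau'$. Otherwise there are flows, possibly trivial, of length less than $\tau'$ that start at points tending to $\xi^*$ and end in $\mc D_1$. The sets $\mc C$ and $\mc D_1$ are closed and the flow map is continuous. By the Arzel\`a--Ascoli theorem, some solution from $\xi^*$ then reaches $\mc D_1$ by time $\tau'$ and may transmit there, a contradiction.

For $z\notin\mc A_0$ near $z^*$, take a maximal solution from $(z,\kappa(z),\ell^*)$. From time zero on, it consists of holds with lengths in $[\tau',T]$. It keeps $V<\eps$, and $V\to0$. Stop it at a late transmission, or late in its last hold if that hold is infinite. This is the required schedule. The neighborhoods obtained for all $z^*\in\mc A_0$ cover $\{V\le r\}$ for some $r>0$.
\end{proof}

\begin{remark}\label{rem:infinite}
Suppose $\mathrm L(\tau,T)$ holds. By concatenating schedules, every $z$ close enough to $\mc A_0$ has an infinite sequence of holds, with lengths in $[\tau,T]$, that stays in a prescribed neighborhood of $\mc A_0$. We use this to bound $\tau^*(T)$ from above.
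\end{remark}

\subsection{A Spectral Test}
Call $\mc A_0$ \emph{regular} if it is finite and the following holds at each $z^*=(x^*,q^*)\in\mc A_0$. The set $\mc X$ is a $C^2$ submanifold near $x^*$, the point $\kappa(z^*)$ is interior to $\mc U$, and $f$ and $\kappa(\cdot,q^*)$ are $C^1$ near $(x^*,\kappa(z^*))$ and $x^*$. By S3), a finite $\mc A_0$ consists of equilibria. In local coordinates centered at $x^*$, let
\[
A:=\partial_xf,\qquad B:=\partial_uf,\qquad K:=\partial_x\kappa,\qquad F:=A+BK .
\]
By S3), $F$ has no eigenvalue with positive real part. Its eigenvalues on the imaginary axis are called \emph{critical}.

\begin{definition}[Sampling Margin]
Let $\pm i\nu$, $\nu>0$, be simple eigenvalues of $F$, with $Fv=i\nu v$, $w^*F=i\nu w^*$ and $w^*v=1$. The \emph{sampling margin} of this pair is
\[
\mathfrak m:=|w^*BK\bar v|-\Imag(w^*BKv).
\]
\end{definition}
The margin does not depend on the scaling of $v$ or on the coordinates.

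\begin{theorem}\label{thm:3}
Assume P) and S1)--S3), and let $\mc A_0$ be regular.
\begin{enumerate}[label=(\alph*),nosep]
\item Suppose that, at each point of $\mc A_0$, either $F$ is Hurwitz or its only critical eigenvalue is a simple zero. Then, for all small enough $c,T>0$, the explicit controller~\eqref{eq:trigger} stabilizes $\mc A_0$ with uniform dwell-time transmission.
\item Suppose that, at each point of $\mc A_0$, the critical eigenvalues, if any, are simple nonzero pairs with rationally independent frequencies and positive margins. Then $\tau^*(T)>0$ for every $T$, so $\mc A_0$ can be stabilized with uniform dwell-time transmission and any timeout.
\item Suppose that, at some point of $\mc A_0$, the only critical eigenvalues are one simple nonzero pair with negative margin. Then $\tau^*(T)=0$ for all small enough $T$, so no controller with such a timeout stabilizes $\mc A_0$ with uniform dwell-time transmission.
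\end{enumerate}
\end{theorem}

\begin{proof}
Let $\eta$ be the coordinate along the stable subspace of $F$, and $F_s$ the corresponding block. Let $P_s\succ0$ solve $F_s^\top P_s+P_sF_s=-I$.

(a) Put $\bar f(x):=f(x,\kappa(x,q^*))$. We first find a $C^1$ function $Y$ with $Y(0)=0$ and, near $0$,
\begin{equation}\label{eq:angle}
|\nabla Y|\le C|\bar f|,\qquad\langle\nabla Y,\bar f\rangle\le-c_1|\bar f|^2 .
\end{equation}
This is a local form of the angle condition in~\cite[Assumption~4]{PM}. If $F$ is Hurwitz, take $Y=\eta^\top P_s\eta$. Otherwise write $x=(\zeta,\eta)$, $F=\operatorname{diag}(0,F_s)$ and $\bar f=(f_1,f_2)$. The implicit function theorem gives a $C^1$ map $\psi$ with $f_2(\zeta,\psi(\zeta))=0$, $\psi(0)=0$ and $\psi'(0)=0$. Put $\tilde\eta:=\eta-\psi(\zeta)$ and $\varphi(\zeta):=f_1(\zeta,\psi(\zeta))$. As $x\to0$,
\[
f_1=\varphi+o(1)|\tilde\eta|,\qquad f_2=F_s\tilde\eta+o(1)|\tilde\eta| ,
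\]
so $|\bar f|$ is comparable to $|\varphi|+|\tilde\eta|$. The function $Y:=-\int_0^\zeta\varphi+\tilde\eta^\top P_s\tilde\eta$ satisfies $|\nabla Y|=O(|\varphi|+|\tilde\eta|)$ and
\[
\langle\nabla Y,\bar f\rangle=-\varphi f_1+2\tilde\eta^\top P_s(f_2-\psi'f_1)=-(1+o(1))(\varphi^2+|\tilde\eta|^2).
\]
This proves~\eqref{eq:angle}. Nominal solutions that start near $0$ stay near $0$ and converge to it. Hence $\bar f\neq0$ and $Y>0$ on a punctured closed ball on which~\eqref{eq:angle} holds.

Take $c$ so small that $\{V\le c\}$ lies in these balls, one for each point of $\mc A_0$, chosen disjoint. During a hold from $\hat x$ within a ball, Gr\"onwall's inequality gives $|x-\hat x|\le CT|\bar f(\hat x)|$ for $T\le1$. So both $\dot x$ and $\bar f(x)$ differ from $\bar f(\hat x)$ by $O(T)|\bar f(\hat x)|$. For small $T$, independently of $c$, it follows that $\dot Y\le-\frac12c_1|\bar f(x)|^2$. Thus $V\to0$ uniformly once solutions have entered the set~\eqref{eq:B0}. Apply Lemma~\ref{lem:omega} to $\mc B_0\cap\{V(z)=0\}$.

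(b) Uniformly for bounded $h$, we have $\Phi_h(x)=M(h)x+o(|x|)$, where
\begin{equation}\label{eq:M}
M(h):=I+\int_0^he^{As}ds\,F=e^{Fh}-\tfrac12h^2BKF+O(h^3).
\end{equation}
In particular, $M(t/k)^k\to e^{Ft}$ as $k\to\infty$. Let $\zeta_l:=w_l^*x$ be the coordinates of the critical pairs, and put
\[
|x|_P^2=x^\top Px:=\sum_l|\zeta_l|^2+\eta^\top P_s\eta,\qquad Q(x):=x^\top PBKFx .
\]
By~\eqref{eq:M}, $|M(h)x|_P^2=|e^{Fh}x|_P^2-h^2Q(x)+O(h^3)|x|^2$. On the plane of one pair, $x=\zeta v+\bar\zeta\bar v$ and $Fx=i\nu(\zeta v-\bar\zeta\bar v)$. Therefore
\begin{equation}\label{eq:Q}
Q(x)=\nu\Imag(\bar\zeta^2w^*BK\bar v)-\nu|\zeta|^2\Imag(w^*BKv),\qquad
\max_{\arg\zeta}Q(x)=\nu\mathfrak m|\zeta|^2 .
\end{equation}

We claim that each $x\ne0$ is strictly contracted, in the norm $|\cdot|_P$, by a finite product of matrices $M(h)$ with $h\in(0,T]$. If $\eta\ne0$, then $|e^Fx|_P<|x|_P$, and $M(1/k)^k$ works for large $k$.

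If $\eta=0$, Kronecker's theorem shows that $\{e^{Ft}x:t>0\}$ is dense in the torus on which all $|\zeta_l|$ keep their values. By~\eqref{eq:Q}, each nonzero component of $x$ can be rotated in its plane to a vector $x_l$ with $Q(x_l)>0$. The points $\sum_l\pm x_l$ lie on the torus, and the average of $Q$ over them is $\sum_lQ(x_l)>0$. Hence $Q(e^{Ft}x)>0$ for some $t>0$, and $|M(h)e^{Ft}x|_P<|x|_P$ for some small $h\in(0,T]$. Then $M(h)M(t/k)^k$ works for large $k$.

By compactness of the unit sphere, finitely many products suffice, with a common contraction factor below one. Let $\tau>0$ be the shortest hold that occurs in them. For each $x$ near $0$, one of the corresponding nonlinear schedules also contracts $|x|_P$ by a fixed factor below one, and it stays within $C|x|$ of the origin. Iteration gives $\mathrm L(\tau,T)$ near this point of $\mc A_0$. Take the least $\tau$ over $\mc A_0$ and apply Theorem~\ref{thm:2}.

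(c) Put $Y(x)=x^\top Sx:=|\zeta|^2-\eta^\top P_s\eta$. For $h\le1$ we have $Y(e^{Fh}x)-Y(x)\ge c_1h|\eta|^2$. By~\eqref{eq:Q}, the assumption $\mathfrak m<0$ and Young's inequality, $-x^\top SBKFx\ge c_2|\zeta|^2-C|\eta|^2$. Thus~\eqref{eq:M} gives, for small $T$ and all $h\le T$,
\[
Y(M(h)x)-Y(x)\ge c_2h^2|\zeta|^2+(c_1h-Ch^2)|\eta|^2-O(h^3)|x|^2\ge c_3h^2|x|^2 .
\]
Fix $\tau\in(0,T]$. On a small neighborhood of $0$, we get $Y(\Phi_h(x))\ge Y(x)+\frac12c_3\tau^2|x|^2$ for all $h\in[\tau,T]$. From a point with $Y>0$, the value of $Y$ grows geometrically along any sequence of such holds until the state leaves the neighborhood. By Remark~\ref{rem:infinite}, $\mathrm L(\tau,T)$ fails. Theorem~\ref{thm:2} gives the last assertion.
\end{proof}

\begin{remark}
The proof of (b) uses the length of a hold in the way the Jurdjevic--Quinn method~\cite{JQ} uses an input, except that this input has a fixed sign. For a single-input plant, $|w^*BK\bar v|=|w^*BKv|$. The margin is then positive unless $w^*BKv\in i[0,\infty)$. An uncontrollable pair, as in~\cite{SMMT}, has margin zero, a case that Theorem~\ref{thm:3} does not decide.
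\end{remark}

\begin{example}[Event-triggered versus periodic sampling]\label{ex:hopf}
Take one mode, $V=|x|^2$ on $\R^2$, $\vartheta\ge0$ and
\[
\dot x=Ax+u,\quad \kappa(x)=(F-A)x-|x|^2x,\quad
A=\begin{pmatrix}0&\vartheta\\0&0\end{pmatrix},\quad
F=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.
\]
The nominal loop does not depend on $\vartheta$, and $\dot V=-2V^2$. With $v=w=(1,i)/\sqrt2$,
\[
\mathfrak m=\vartheta-1,\qquad
M(h)=\begin{pmatrix}1-\vartheta h^2/2&h\\-h&1\end{pmatrix},\qquad
\det M(h)=1+(1-\vartheta/2)h^2 .
\]
For $1<\vartheta<2$, every constant sampling period makes the origin unstable. Nevertheless, Theorem~\ref{thm:3}(b) gives a controller that stabilizes it globally with uniform dwell-time transmission.

For $\vartheta=0$, we have $|\Phi_h(x)|^2=((1-h|x|^2)^2+h^2)|x|^2\ge|x|^2$ whenever $h\ge2|x|^2$. Hence $\tau^*(\infty)=0$. So the restriction $c>0$ in Theorem~\ref{thm:1} cannot be removed, whatever controller is used.
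\end{example}

\section{Application}
Consider the rigid body treated in~\cite{ZCS}. It has unit quaternion $(\qn,\qe)\in\mathbb S^3$, angular velocity $\omega\in\R^3$ and inertia matrix $J\succ0$:
\[
\dot\qn=-\tfrac12\qe^\top\omega,\qquad
\dot\qe=\tfrac12(\qn\omega+\qe\times\omega),\qquad
J\dot\omega=J\omega\times\omega+u .
\]
Label the modes by $q=\pm1$. For $k_1,k_2>0$ and $0<\delta<4k_1$, let
\[
V=2k_1(1-q\qn)+\tfrac12\omega^\top J\omega,\qquad\kappa=-k_1q\qe-k_2\omega .
\]
Conditions P) and S1)--S3) hold~\cite{MST,ZCS}, with $d=k_2|\omega|^2$. The target $\mc A_0=\{\qn=q,\ \omega=0\}$ is regular. Put $\lambda:=\lambda_{\min}(J)$.

\begin{corollary}\label{cor}
For all small enough $c,T>0$, the controller~\eqref{eq:trigger} stabilizes $\mc A_0$ with uniform dwell-time transmission. The supremum $\tau^*(\infty)$ of the local dwell-times of all controllers with these two properties satisfies
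\[
\min\Big\{\frac{2\lambda}{k_2},\frac{4k_2}{k_1}\Big\}\le\tau^*(\infty)\le\frac{2\lambda}{k_2}.
\]
The first inequality is an equality if $k_1\lambda\le2k_2^2$ or $J=\lambda I$.
\end{corollary}

\begin{proof}
In the coordinates $(q\qe,\omega)$, the linearization splits along the principal axes. The block with moment of inertia $J_l$ has characteristic polynomial $s^2+(k_2/J_l)s+k_1/(2J_l)$. So $F$ is Hurwitz and Theorem~\ref{thm:3}(a) applies. The corresponding block of $M(h)$ is
\[
\begin{pmatrix}1-k_1h^2/(4J_l)&h/2-k_2h^2/(4J_l)\\-k_1h/J_l&1-k_2h/J_l\end{pmatrix}.
\]
Its trace and determinant satisfy
\[
1-\det=\frac h{J_l}\Big(k_2-\frac{k_1h}4\Big),\qquad
1-\operatorname{tr}+\det=\frac{k_1h^2}{2J_l},\qquad
1+\operatorname{tr}+\det=4-\frac{2k_2h}{J_l}.
\]
All three numbers are positive when $0<h<\min\{2\lambda/k_2,4k_2/k_1\}$. Then $M(h)$ is Schur stable, and periodic holds give $\mathrm L(h,\infty)$. This proves the lower bound. Appendix~\ref{app:upper} shows that $\tau^*(\infty)\le2\lambda/k_2$, and that $\tau^*(\infty)\le4k_2/k_1$ when $J=\lambda I$. Theorem~\ref{thm:2} identifies $\tau^*(\infty)$ with the stated supremum.
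\end{proof}

\begin{remark}
In~\cite[Corollary~1]{ZCS}, the level satisfies $c'>2k_1$. The stabilized set therefore contains all states with $\omega=0$ and $q\qn\ge0$. For $0<c<2k_1$, the full set $\{V\le c\}$ cannot be made stable with dwell-time transmission. Indeed, a hold that starts at rest on $\{V=c\}$ has $\dot V=(\frac14k_1q\qn+o(1))\,t|\omega|^2>0$ for small $t>0$. This is why Theorem~\ref{thm:1} stabilizes a subset of the sublevel set. Table~\ref{tab} compares the two results.
\end{remark}

\begin{table}[ht]
\centering
\caption{Guarantees for the attitude problem.}\label{tab}
\begin{tabular}{lcc}
\hline
&\cite[Corollary~1]{ZCS}&Corollary~\ref{cor}\\
\hline
residual level of $V$&above $2k_1$&$0$\\
dwell-time&per solution&uniform on compact sets\\
optimal local dwell-time&not addressed&computed if $k_1\lambda\le2k_2^2$ or $J=\lambda I$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
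Under P) and S1)--S3), a synergistic controller has an explicit event-triggered implementation that is global, arbitrarily accurate, and has a dwell-time on each compact set of initial states. For a target made of equilibria, any obstruction to exact stabilization is local and is unrelated to the switching. Some questions remain open. The controller of Theorem~\ref{thm:2} is built from finite covers and is not given in closed form. The spectral test does not cover all critical spectra, for example zero margins and resonant frequencies. The optimal local dwell-time of a lightly damped nonspherical body is only bounded here.

\appendix
\section{Proof of Lemma~\ref{lem:omega}}\label{app:omega}
Maximal solutions are complete by H1). Consider the solutions from a compact set. Between consecutive switches, $\mu(\cdot,q)$ rises from $0$ to $\delta$ while $x$ moves at bounded speed in a compact set. So switches are uniformly separated in time, as transmissions are. Hence $j\le C(1+t)$, and the convergence to $\mc B_0$ is uniform as $t+j\to\infty$.

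Let $\mc B$ be a compact neighborhood of $\mc B_0$ in the ambient space. Then $\emptyset\ne\Omega(\mc B)\subset\mc B_0$, and H3) applies. Every maximal solution enters $\mc B$, so $\Omega(\mc B)$ is GAS.\qed

\section{Proof of Lemma~\ref{lem:outer}}\label{app:outer}
Let $y=(\hat x,\hat q)$ range over the compact set $\{r_0\le V\le r_0+k\}$, $k\ge1$, on which $U$ has a positive lower bound. The motion of $x$ under the input $\kappa(y)$ does not depend on $q$. For small $h\le1$ it exists on $[0,h]$ and satisfies $|x-\hat x|\le Ch$. Below, $o(1)$ refers to $h\to0$ and is uniform in $y$.

Before the first switch, flows lie in $\mc C_s$ and $f(x,\kappa(y))=f(x,\kappa(x,\hat q))+o(1)$. Hence $\dot U\le-U+o(1)\le-U/2$. A switch sets $\mu=0$, so for small $h$ no second switch occurs. After the switch,
\[
U\le U(y)/e+o(1)\le e^{-1/2}U(y)\le e^{-t/2}U(y).
\]
Thus the estimate holds up to some time $\bar h_k>0$. Let $h_0$ be a positive continuous function of $V(y)$ that is at most $\min\{1,T,\bar h_k\}$ whenever $k-1\le V(y)-r_0\le k$.\qed

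\section{Upper Bounds in Corollary~\ref{cor}}\label{app:upper}
By Remark~\ref{rem:infinite}, it suffices to find states arbitrarily close to $\mc A_0$ from which no infinite sequence of holds of length at least $\tau$ stays in a fixed small neighborhood. We work near $q=\qn=1$.

\emph{The bound $2\lambda/k_2$.} Rotations about a principal axis with moment $\lambda$ are preserved by holds. Let $\theta$ be the rotation angle, measure time in units of $\lambda/k_2$, and let $v$ be the angular rate in these units. With $p(\theta):=(k_1\lambda/k_2^2)\sin(\theta/2)$, a hold of length $h$ gives
\[
v^+=-(h-1)v-hp(\theta),\qquad\theta^+=\theta-(\tfrac12h^2-h)v-\tfrac12h^2p(\theta).
\]
Let $\tau>2$. Choose the neighborhood so small that $p$ is increasing and $(4/\tau^2)p'(0)\le p(\theta)/\theta\le p'(0)$ for $\theta\neq0$. Suppose an infinite sequence of holds stays in it. Call a sample \emph{aligned} if $v\neq0$ and $\theta v\ge0$. We show that an aligned sample is followed, within two holds, by an aligned sample whose $|v|$ is at least $\tau-1$ times as large.

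By symmetry, let $\theta_0\ge0$ and $v_0>0$, and write $p_l:=p(\theta_l)$. Then $-v_1\ge(\tau-1)v_0+2p_0$. If $\theta_1\le0$, we are done. Otherwise $0<\theta_1<\theta_0-\frac12\tau^2p_0$. This gives $p_1\le p_0$ and $p_0/\theta_0<2/\tau^2$, so $p_1<\theta_1/2$. For the next hold, of length $h\ge\tau$, the bound $|v_1|\ge(\tau-1)v_0+2p_1$ yields
\[
v_2=(h-1)|v_1|-hp_1\ge(\tau-1)v_0,\qquad
\theta_2\ge\theta_1+(\tfrac12h^2-2h)p_1\ge\theta_1-2p_1>0 .
\]
So $|v|$ is unbounded if the first sample is aligned, a contradiction.

\emph{The bound $4k_2/k_1$ for $J=\lambda I$.} Let $\tau>4k_2/k_1$. Consider a hold of length $h\ge\tau$ on which $\qn>0$ and $|\qe|\le\eps\le1/128$. The torque $u=-k_1\qe(0)-k_2\omega(0)$ is constant, so $\omega$ is affine in time. The maximum $\omega_m$ of $|\omega|$ is attained at an endpoint, and $|u|/\lambda\le2\omega_m/h$.

On the quarter of the hold next to that endpoint, $\omega$ is within $\omega_m/2$ of its endpoint value. Since $|\dot\qe-\omega/2|\le\eps|\omega|$, the vector $\qe$ moves by at least $h\omega_m/32$ on that quarter. Hence $h\omega_m\le64\eps$.

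Put $\Lambda:=\qe\times\omega$ and $\Lambda_0:=\Lambda(0)$. We have $\omega\times u=k_1\Lambda_0$ throughout the hold, and $\qe(0)\times u=-k_2\Lambda_0$. Moreover,
\[
\dot\Lambda=\tfrac12\Lambda\times\omega+\lambda^{-1}\qe\times u,\qquad
\tfrac{d}{dt}(\qe\times u)=\tfrac12k_1\qn\Lambda_0+\tfrac12\Lambda\times u .
\]
Let $D(t):=1-k_2t/\lambda+k_1t^2/(4\lambda)$ and $\Lambda_m:=\max_{[0,h]}|\Lambda|$. Integrating twice gives, for $t\le h$,
\[
|\Lambda(t)-D(t)\Lambda_0|\le h\omega_m\Lambda_m+\frac{\eps k_1h^2}{4\lambda}|\Lambda_0| .
\]
As $h\omega_m\le64\eps\le\frac12$, this first gives $\Lambda_m\le C(1+h^2)|\Lambda_0|$. It then gives
\[
|\Lambda(h)|\ge\big(D(h)-C\eps(1+h^2)\big)|\Lambda_0| ,
\]
with $C$ independent of $\eps$ and $h$. On $[\tau,\infty)$ we have $D(h)-1\ge2c_1(1+h^2)$ for some $c_1>0$. So, for small $\eps$, each hold multiplies $|\Lambda|$ by at least $1+c_1$. If $\Lambda_0\neq0$, no infinite sequence of holds stays in the neighborhood.\qed

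\end{document}
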